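\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A sharp lower bound for variational inference for functions]
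{A sharp lower bound for variational Bayes' method for functions under data-independent parameterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field methods for hierarchical inverse problems separate the unknown function from the hyper-parameters, and their error depends on the coordinates in which the separation is made. We ask how much a change of coordinates can gain in the linear Gaussian model of Jia, Zhao, Xu, Meng and Leung, where the prior scale and the noise level are unknown. We assume that the data come from the model, and that the Fisher information for the two hyper-parameters grows faster than the logarithm of the number of observations. We determine the asymptotically smallest Kullback--Leibler error over all parameterizations that do not depend on the data, including discontinuous ones and ones with auxiliary variables, and we attain it with an explicit linear one. For a diagonal problem with signal-to-noise ratios $nj^{-\beta}$, $\beta>1$, and with all modes rescaled, the optimal error tends to $-\frac12\log\big(2^{1/\beta}(1-1/\beta)\big)>0$, while the centered and the noncentered errors are unbounded.
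\end{abstract}

\maketitle

\section{Introduction}

The Bayesian approach to inverse problems \cite{Stuart} requires a prior scale and a noise level, and in practice neither is known. A hierarchical model infers both from the data. The variational Bayes' method (VBM) then replaces the posterior by the product measure closest to it in Kullback--Leibler (KL) divergence \cite{JinZou}. Jia, Zhao, Xu, Meng and Leung \cite{Jia} developed this method on function spaces.

To keep the conditional priors mutually equivalent, they let the scale parameter $\lambda$ act only on the first $K$ eigenvalues of the prior covariance, and they call $K$ the intrinsic dimension. Their paper closes with two questions: how $K$ should be chosen, and whether a noncentered parameterization would do better. Two standard choices are available:
\begin{enumerate}
\item Centered: the function $u$ itself is treated as independent of the hyper-parameters, as in \cite{Jia}.
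\item Noncentered: the function is first divided by its prior scale. Sui and Jia \cite{Sui} constructed such a VBM, which allows $K=\infty$.
\end{enumerate}
For the Gibbs sampler, the first choice deteriorates as the dimension grows and the second as the noise decreases \cite{Agapiou}.

There is a long line of work on intermediate choices. Papaspiliopoulos, Roberts and Sk\"old \cite{PRS} give a general framework, and Tan and Nott \cite{TanNott} use partial noncentering in VBM. For a location parameter in a Gaussian model, a linear change of variables removes the posterior dependence completely \cite{PRS}. For a scale parameter, Meng and van Dyk \cite{Meng} rescale the latent variables by a power of the scale and minimize the complete-data information over the exponent. Wang, Liu, Shukla and Tan \cite{Wang} recently optimized a location--scale family of this kind, applied it to VBM, and remarked that the missing information generally cannot be removed within it. For a fixed regular latent-variable model, Han and Yang \cite{Han} and Zhang and Yang \cite{Zhang} showed that the complete-data information governs the mean-field approximation.

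These works either fix the parameterization or optimize over a parametric family. They leave open whether a nonlinear transformation or additional latent variables could do better, or even make VBM asymptotically exact. We answer this for the Gaussian model of \cite{Jia}. Our results assume that the data are drawn from the model and that both hyper-parameters are well identified (Assumptions \ref{ass}).
\begin{itemize}
\item We prove a lower bound on the KL error of every parameterization that does not depend on the data (Theorem \ref{thm:lower}). Only measurability is required, so a complete-data information need not exist. The forward operator need not commute with the prior covariance, and $K$ is arbitrary. The bound persists when the data are used to select the parameterization from a finite family of controlled size.
\item We attain the bound with an explicit linear parameterization (Theorem \ref{thm:opt}), and compare it with the two standard ones (Theorem \ref{thm:std}).
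\item For diagonal problems with polynomial decay, we compute the optimal error as a function of $K$ (Corollary \ref{cor}). It vanishes only when $K$ is so small that $\lambda$ no longer regularizes.
\end{itemize}
The main new observation is that no such parameterization can move a weighted squared norm of the residual $d-Hu$. Under a product measure of bounded error, this norm is therefore asymptotically independent of the hyper-parameters. Under the posterior it is not.

Section 2 gives the setting and the lower bound. Section 3 treats particular parameterizations, Section 4 contains examples, and Section 5 lists what remains open. All proofs are in the Appendix.

\section{General theory for arbitrary parameterizations}

In Subsection \ref{sec:model} we define the error of a parameterization. In Subsection \ref{sec:lower} we bound it from below.

\subsection{The hierarchical model}\label{sec:model}

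Let $\mathcal H_u$ be a separable Hilbert space and let $H:\mathcal H_u\to\R^{N_d}$ be bounded and linear. Let $\C_0$ be a positive definite trace-class operator with eigenpairs $(\alpha_j,e_j)$. For $K\in\mathbb N\cup\{\infty\}$, let $\Pi_K$ be the projection on the first $K$ eigenvectors, and write $u_j=\langle u,e_j\rangle$. After a shift of the prior mean, the model of \cite[Subsection 3.1]{Jia} is
\begin{equation}\label{model}
\begin{gathered}
d=Hu+\epsilon,\qquad \epsilon\sim\N(0,\tau^{-1}\Id),\qquad u\sim\N(0,\C_0^K(\lambda)),\\
\C_0^K(\lambda)=\lambda^{-1}\C_0\Pi_K+\C_0(\Id-\Pi_K).
\end{gathered}
\end{equation}
The prior $\mu_0^\theta$ of $\theta=(\lambda,\tau)$ is a product of two Gamma distributions. We write $\mu$ for the posterior of $(\theta,u)$.

\begin{definition}\label{def}
A \emph{parameterization} $\cP$ consists of a standard Borel space $\mathcal Z$, a probability kernel $P_\theta(dz)$, and a measurable map $T:(0,\infty)^2\times\mathcal Z\to\mathcal H_u$, such that $T(\theta,z)\sim\N(0,\C_0^K(\lambda))$ when $z\sim P_\theta$. Its posterior is
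\[
\mu^{\cP}(d\theta,dz)\propto\tau^{N_d/2}\exp\Big(-\frac\tau2|d-HT(\theta,z)|^2\Big)P_\theta(dz)\,\mu_0^\theta(d\theta).
\]
Its two-block and three-block errors are
\[
\cE_2(\cP)=\inf\KL(\nu^\theta\otimes\nu^z\|\mu^\cP),\qquad
\cE(\cP)=\inf\KL(\nu^\lambda\otimes\nu^\tau\otimes\nu^z\|\mu^\cP),
\]
where the factors range over all probability measures.\footnote{As infima of Borel functions over standard Borel spaces, $\cE_2$ and $\cE$ are universally measurable in $d$.}
\end{definition}

Clearly $\cE\ge\cE_2$. The factorization in \cite{Jia} is the three-block one with $z=u$. In Definition \ref{def}, $P_\theta$ and $T$ may depend on $H$ and $\C_0$, but not on $d$. The map $T$ need not be continuous or injective, and the measures $P_\theta$ may be mutually singular. For example, the surrogate-data construction of \cite{Murray} is included when its noise level is fixed in advance.

Fix $\theta^\dagger=(\lambda^\dagger,\tau^\dagger)$ and define the $N_d\times N_d$ matrices
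\[
\Sigma=\tau^\dagger H\C_0^K(\lambda^\dagger)H^*,\qquad D=\frac{\tau^\dagger}{\lambda^\dagger}H\C_0\Pi_KH^*,\qquad\Gamma=\Id+\Sigma,
\]
so that $0\le D\le\Sigma$. Put $D_1=D$ and $D_2=\Id$. The Fisher information of the data for the logarithms of the two hyper-parameters is the $2\times2$ matrix
\[
I_{kl}=\tfrac12\Tr(\Gamma^{-1}D_k\Gamma^{-1}D_l).
\]
Let $\iota$ be its smallest eigenvalue.

\begin{assumptions}\label{ass}
We consider a sequence of models \eqref{model}, indexed by $n$, in which $H$, $N_d$, $\C_0$ and $K$ may vary while $\mu_0^\theta$ and $\theta^\dagger$ are fixed. The pair $(u,\epsilon)$ is drawn from \eqref{model} with $\theta=\theta^\dagger$. Moreover, $\iota/\log(1+N_d)\to\infty$.
\end{assumptions}

These assumptions are in force from now on. Convergence in probability refers to the resulting law of $d$.

Let $B$ be the symmetric solution of $\Gamma B\Gamma-B=D/2$ on the range of $\Sigma$, extended by zero. Define
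\begin{equation}\label{J}
J=\diag\big(\Tr(BD),\,N_d/2\big),\qquad\rho_n=\frac{\det I}{\det J}.
\end{equation}
In an eigenbasis of $\Sigma$ with eigenvalues $a_i$, and with $0/0=0$,
\[
I_{11}=\frac12\sum_{i,j}\frac{D_{ij}^2}{(1+a_i)(1+a_j)},\qquad
J_{11}=\frac12\sum_{i,j}\frac{D_{ij}^2}{(1+a_i)(1+a_j)-1}.
\]

\subsection{The lower bound}\label{sec:lower}

We use the normalized variables
\[
y=\sqrt{\tau^\dagger}\,d,\quad x=\sqrt{\tau^\dagger}\,Hu,\quad r=y-x,\quad
h=\Big(\frac{\lambda^\dagger}\lambda-1,\frac{\tau^\dagger}\tau-1\Big),\quad g=I^{1/2}h.
\]
Given $g$, the vectors $x$ and $r$ are independent, with covariances $\Sigma+h_1D$ and $(1+h_2)\Id$. We write $\mathbb P_g$ and $\E_g$ for this law, and $p_g$ for the density of $y$ under it. The data follow $\mathbb P_0$. Put
\[
\Delta_k=\tfrac12\big(y^T\Gamma^{-1}D_k\Gamma^{-1}y-\Tr(\Gamma^{-1}D_k)\big),\qquad Z=I^{-1/2}\Delta.
\]
Let $\pi$ be the posterior density of $g$, and let $\varphi_t$ be the density of $\N(0,t\Id)$ in any dimension. The first lemma is a Bernstein--von Mises theorem.

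\begin{lemma}\label{lem:bvm}
Under $\mathbb P_0$, $Z$ converges in law to $\N(0,\Id)$. For fixed $g$, the laws $p_g$ and $p_0$ are mutually contiguous. For every $M$, in probability,
\[
\int|\pi(g)-\varphi_1(g-Z)|\,dg\to0,\qquad\int_{|g|\le M}|\log\pi(g)-\log\varphi_1(g-Z)|\,dg\to0.
\]
\end{lemma}

The second lemma is the invariance on which the lower bound rests. Its estimate does not depend on $x$, $x'$ or the dimension.

\begin{lemma}\label{lem:inv}
Let $F\neq0$ be a symmetric matrix, let $x,x'\in\R^{N_d}$, $t,t'\in[1/2,2]$ and $\varepsilon>0$. Put $w(y)=\sqrt{\varphi_t(y-x)\varphi_{t'}(y-x')}$. Then $\int w\,dy\le e^{-|x-x'|^2/16}$, and
\[
\int\mathbf 1\big\{|(y-x)^TF(y-x)-(y-x')^TF(y-x')|>\varepsilon\big\}\,w(y)\,dy\le2\exp\Big(-\frac{\varepsilon}{32\|F\|}\Big).
\]
\end{lemma}

We apply it to the two statistics
\begin{equation}\label{S}
S_1=y^TBy-r^TBr-\Tr(B\Sigma),\qquad S_2=\tfrac12(|r|^2-N_d).
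\end{equation}
Given $y$, they depend on $u$ only through weighted residual norms.

By a \emph{quadratic} in a vector $X\sim\N(0,\Omega)$ we mean a variable $q=X^TAX+\text{const}$ with $A$ symmetric. We put $\|q\|_{\rm op}=\|\Omega^{1/2}A\Omega^{1/2}\|$. Call a pair $S=(S_1,S_2)$ \emph{admissible with matrix} $\cJ$ if the following conditions hold.
\begin{itemize}
\item $S_1,S_2$ are quadratics in a finite-dimensional linear function $X$ of $(u,y)$ which determines $y$ linearly. The covariance of $X$ under $\mathbb P_g$ lies between $1-|h|$ and $1+|h|$ times its covariance under $\mathbb P_0$.
\item Under $\mathbb P_0$, the norms $\|S_k\|_{\rm op}$ are bounded uniformly in $n$.
\item $\E_gS=\cJ h$, $\ \mathrm{Cov}_0(S)=\cJ$ and $\E_0[S\,|\,y]=\Delta$.
\end{itemize}
The last condition gives $\cJ\ge\mathrm{Cov}_0(\Delta)=I$. For such a pair we put
\[
U=I^{1/2}\cJ^{-1}S,\qquad Q_n=I^{1/2}\cJ^{-1}I^{1/2}\le\Id.
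\]
For a $2\times2$ matrix $0\le Q\le\Id$, let $\gamma_Q$ be the law of $(G,W)$, where $G\sim\N(0,\Id)$ and $W\,|\,G\sim\N\big((\Id-Q)G,\,Q-Q^2\big)$.

\begin{lemma}\label{lem:joint}
The pair \eqref{S} is admissible with matrix $J$. For any admissible pair, along any subsequence with $Q_n\to Q$, the posterior law of $(g-Z,U-Z)$ converges weakly to $\gamma_Q$ in probability.
\end{lemma}

In particular $0<\rho_n\le1$. We can now state the main result.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{ass}, let $\fF_n$ be a nonrandom finite family of parameterizations with $\log|\fF_n|=o(\sqrt\iota)$. The family may depend on $\theta^\dagger$.

\textup{(a)} We have
\[
\max_{\cP\in\fF_n}e^{-\cE_2(\cP)}\le\sqrt{\rho_n}+\op.
\]
Thus $\min_\cP\cE_2(\cP)\ge\frac12\log(1/\rho_n)-\op$ if $\inf_n\rho_n>0$, and $\min_\cP\cE_2(\cP)\to\infty$ in probability if $\rho_n\to0$.

\textup{(b)} Suppose $\inf_n\rho_n>0$. Let $\cP_n\in\fF_n$ and $\nu_n=\nu_n^\theta\otimes\nu_n^z$ be chosen measurably from the data, with
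\[
\KL(\nu_n\|\mu^{\cP_n})\le\tfrac12\log(1/\rho_n)+\op.
\]
Then the bounded-Lipschitz distance between the law of $g-Z$ under $\nu_n$ and $\N(0,I^{1/2}J^{-1}I^{1/2})$ tends to zero in probability.
\end{theorem}

Part (b) says that every approximation which reaches the bound reports the covariance $J^{-1}$ for $h$, while the posterior has $I^{-1}$.

\begin{remark}
The proof bounds the divergence of the law of $(g,U)$, which is a function of $(\theta,u,d)$. So, for product measures $\nu_n$ whose divergence from $\mu^{\cP_n}$ stays bounded, the same lower bound holds for the divergence from $\mu$ of the induced law of $(\theta,u)$. The error is not an artifact of the auxiliary variables.
\end{remark}

\begin{remark}\label{rem:data}
Some restriction on the use of the data is necessary. The framework of \cite{PRS} allows $T$ to depend on $d$ freely. One can then standardize $u$ by its conditional posterior mean and covariance, which makes $z$ independent of $\theta$ and amounts to integrating $u$ out exactly. Theorem \ref{thm:lower} shows that $o(\sqrt\iota)$ bits of the data give no improvement at all.
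\end{remark}

\begin{remark}
By \eqref{var} below, $J_{11}$ is the maximum of
\[
2\,\partial_{h_1}\E\phi(x)-\Var\phi(x)-\E|\nabla\phi(x)|^2
\]
at $h=0$, over quadratic forms $\phi$. Up to normalization, this is the information of the curve $\N(0,\Sigma+h_1D)$ in the Hellinger--Kantorovich geometry \cite{Chizat,Liero}. Jaffe, Yang, Garc\'ia Trillos and Sen \cite{Jaffe} introduced that information, with Gaussian examples, to study a tradeoff between variance and sensitivity of estimators. We do not use their results.
\end{remark}

\section{Applications to some particular parameterizations}

In Subsection \ref{sec:opt} we show that the bound is sharp. In Subsection \ref{sec:std} we return to the two standard choices.

\subsection{An optimal parameterization}\label{sec:opt}

Fix a working noise precision $\tau_*>0$. Regard $\mathsf S(\lambda)=H\C_0^K(\lambda)H^*$ as an invertible operator on the range of $H$. On this space, define a symmetric $V(\lambda)$ and an invertible $A(\lambda)$ by
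\begin{equation}\label{ode}
\tau_*\mathsf SV\mathsf S+\mathsf SV+V\mathsf S=\partial_\lambda\mathsf S,\qquad\partial_\lambda A=VA,\qquad A(1)=\Id.
\end{equation}
Let $z=(\zeta,\omega)$, where $\zeta\sim\N(0,A^{-1}\mathsf SA^{-T})$ and $\omega\sim\N(0,\C_0)$ are independent. Put
\[
\tilde u=(\lambda^{-1/2}\Pi_K+\Id-\Pi_K)\omega,\qquad
T(\theta,z)=\tilde u+\C_0^K(\lambda)H^*\mathsf S^{-1}(A\zeta-H\tilde u).
\]
This replaces the observed part $H\tilde u$ of a prior sample by the independent copy $A\zeta$. By Gaussian conditioning, $T$ has the required law, and $HT=A\zeta$. We call this parameterization $\cP[\tau_*]$.

\begin{theorem}\label{thm:opt}
Under Assumptions \ref{ass}, for every nonrandom sequence $\tau_*\to\tau^\dagger$,
\[
e^{-\cE(\cP[\tau_*])}=\sqrt{\rho_n}+\op.
\]
Let $M_n=\lceil\log(1+N_d)\rceil$. The family $\fF_n=\{\cP[k/M_n]:1\le k\le M_n^2\}$ does not depend on $\theta^\dagger$, and $\max_{\cP\in\fF_n}e^{-\cE(\cP)}=\sqrt{\rho_n}+\op$.
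\end{theorem}

The evidence is the same for all parameterizations. Hence the best member of $\fF_n$ is the one with the largest evidence lower bound.

\begin{remark}
If $\mathsf S$ is diagonal with entries $\sigma_j/\lambda$ for $j\le K$, then \eqref{ode} gives
\[
\zeta_j\propto(2\lambda+\tau_*\sigma_j)^{1/2}u_j,\qquad j\le K.
\]
Near $\theta^\dagger$, this divides $u_j$ by its prior standard deviation raised to the power $2/(2+a_j)$. It is a mode-by-mode version of the optimal exponent of \cite{Meng} and \cite[Theorem 2]{Wang}. What is new is its optimality among all the parameterizations of Definition \ref{def}, together with the form \eqref{ode} for non-commuting operators.
\end{remark}

\subsection{The centered and noncentered parameterizations}\label{sec:std}

The centered parameterization $\cP_{\rm c}$ has $z=u$. The noncentered one $\cP_{\rm nc}$ has $z\sim\N(0,\C_0)$ and $T=(\lambda^{-1/2}\Pi_K+\Id-\Pi_K)z$. For $K=\infty$ this is the change of variables of \cite{Sui}, applied to the model \eqref{model}.

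\begin{theorem}\label{thm:std}
Let Assumptions \ref{ass} hold.

\textup{(a)} If $K<\infty$, then $e^{-\cE(\cP_{\rm c})}=\big(4\det I/(KN_d)\big)^{1/2}+\op$.

\textup{(b)} If $\Tr(D)/I_{11}\to\infty$, then $\cE(\cP_{\rm nc})\to\infty$ in probability.
\end{theorem}

For $K=\infty$ and $\dim\mathcal H_u=\infty$, it is well known that $u$ determines $\lambda$, so that $\cE(\cP_{\rm c})=\infty$.

\section{Concrete examples}

In both examples $\theta^\dagger=(1,1)$ and $N_d=n$, and $Hu=\sqrt n\,(s_ju_j)_{j\le n}$. Then $\Sigma$ is diagonal with $a_j=ns_j^2\alpha_j$.

\subsection{Mildly ill-posed problems}

Suppose $s_j^2\alpha_j=j^{-\beta}$ with $\beta>1$. About $N=n^{1/\beta}$ modes are then informed by the data. For $0<\kappa\le\infty$ define
\[
\rho(\beta,\kappa)=\frac{\int_0^\kappa(1+s^\beta)^{-2}\,ds}{\int_0^\kappa(1+2s^\beta)^{-1}\,ds},\qquad
\rho_{\rm c}(\beta,\kappa)=\frac1\kappa\int_0^\kappa(1+s^\beta)^{-2}\,ds,
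\]
and let both equal $1$ at $\kappa=0$.

\begin{corollary}\label{cor}
Suppose $K/\log n\to\infty$ and $K/N\to\kappa\in[0,\infty]$. Then Assumptions \ref{ass} hold, and the following statements are true.

\textup{(a)} Every sequence of parameterizations has error at least $-\frac12\log\rho(\beta,\kappa)-\op$, and $\cP[1]$ attains this value. The function $\rho(\beta,\cdot)$ decreases strictly from $1$ to
\[
\rho(\beta,\infty)=2^{1/\beta}(1-1/\beta).
\]

\textup{(b)} In probability, $\cE(\cP_{\rm c})\to-\frac12\log\rho_{\rm c}(\beta,\kappa)$, which is infinite for $\kappa=\infty$, and $\cE(\cP_{\rm nc})\to\infty$.

\textup{(c)} For any approximation attaining the bound in \textup{(a)}, the equal-tailed $95\%$ credible interval for $\lambda$ has limiting coverage $\mathbb P\big(|\xi|\le z_{0.975}\sqrt{\rho(\beta,\kappa)}\big)$. Here $\xi$ is standard normal and $z_{0.975}$ is its $0.975$ quantile.
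\end{corollary}

For $\kappa=\infty$ the formulas give the following values.
\[
\begin{array}{c|ccc}
\beta&1.1&2&4\\\hline
\rho(\beta,\infty)&0.171&0.707&0.892\\
\text{smallest KL error}&0.884&0.173&0.057\\
\text{coverage}&58\%&90\%&94\%
\end{array}
\]

This describes the role of the intrinsic dimension. The error can vanish only if $K=o(N)$, and then the centered method of \cite{Jia} is already optimal. In that regime, however, the shrinkage factors $\tau a_j/(\lambda+\tau a_j)$ of the modes $j\le K$ tend to $1$ uniformly for each fixed $\theta$, and the other modes do not involve $\lambda$. Once $\lambda$ acts on a positive fraction of the informed modes, a positive error is unavoidable. With $\cP[1]$ this error stays bounded for every $K$.

\subsection{Problems with a flat spectrum}

Let $n$ be even and $K\ge n/2$. Suppose $a_j=a$ for $j\le n/2$ and $a_j=0$ otherwise. With $w=a/(1+a)$ we have $\det I=n^2w^2/16$, $\iota\asymp nw^2$ and $\det J=n^2a/(8(2+a))$. Hence
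\[
\rho_n=\frac{a(2+a)}{2(1+a)^2}<\frac12.
\]
For $a=n^{-1/4}$, Assumptions \ref{ass} hold and $\rho_n\to0$. In this example the error of every sequence of parameterizations tends to infinity in probability.

\section{Conclusion}

For the Gaussian model of \cite{Jia}, under Assumptions \ref{ass}, we have found the exact asymptotic limit of what a data-independent parameterization can do for VBM. In mildly ill-posed diagonal problems with $K/N\to\infty$, it replaces an unbounded error by an explicit constant, and this constant cannot be lowered.

Our results concern the optimum of the variational problem. We have not analyzed the cost of reaching it, and under $\cP[\tau_*]$ the factor for $\lambda$ is in general no longer a Gamma distribution. We have not treated a fixed true function or the Laplace noise model of \cite{Jia}. We also do not know whether $o(\sqrt\iota)$ in Theorem \ref{thm:lower} can be replaced by $o(\iota)$.

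\section{Appendix}

We use standard facts on contiguity \cite[Chapter 6]{vdV}. For the KL divergence we use the chain rule, monotonicity under measurable maps, joint weak lower semicontinuity, and the Donsker--Varadhan inequality $\E_\nu f\le\KL(\nu\|\nu')+\log\E_{\nu'}e^f$; see \cite{Dupuis}. To prove convergence in probability we pass freely to subsequences, with all data defined on one probability space. The symbol $\|\cdot\|_F$ denotes the Frobenius norm. Three elementary facts are needed.

(F1) A quadratic $q$ in $X\sim\N(0,\Omega)$ has variance $2\|\Omega^{1/2}A\Omega^{1/2}\|_F^2$. If $\Omega'\le c\Omega$, then $\Omega'^{1/2}=L\Omega^{1/2}$ with $\|L\|^2\le c$. So replacing $\Omega$ by $\Omega'$ multiplies $\|q\|_{\rm op}$ and the standard deviation of $q$ by at most $c$.

(F2) If $M=\Omega^{-1/2}\Omega'\Omega^{-1/2}-\Id$ has $\|M\|\le1/2$, then
\[
\KL(\N(0,\Omega)\|\N(0,\Omega'))=\tfrac14\|M\|_F^2\,(1+O(\|M\|)).
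\]

(F3) Let $\Sigma>0$, $0\le D\le c\Sigma$ and $t>0$. The solution of $2(\Sigma B\Sigma+t\Sigma B+tB\Sigma)=D$ is
\[
B=\tfrac12\sum_{k\ge1}t^{2k-2}(\Sigma+t\Id)^{-k}D(\Sigma+t\Id)^{-k}.
\]
Hence $0\le B\le\frac c2(\Sigma+2t\Id)^{-1}$, which bounds $\|\Sigma^{1/2}B\Sigma^{1/2}\|$ and $\|B\Sigma^{1/2}\|$ in terms of $c$ and $t$. Maximizing a concave quadratic function over symmetric $M$ gives
\begin{equation}\label{var}
\begin{split}
\Tr(BD)&=2\Tr(B\Sigma B\Sigma)+4t\Tr(B\Sigma B)\\
&=\max_M\big\{2\Tr(MD)-2\Tr(M\Sigma M\Sigma)-4t\Tr(M\Sigma M)\big\}.
\end{split}
\end{equation}
The matrix $B$ in \eqref{J} is the case $t=c=1$, on the range of $\Sigma$. In particular, $\|B\|\le1/4$.

\medskip\noindent\textbf{Proof of Lemma \ref{lem:bvm}}
\begin{proof}
Put $\xi=\Gamma^{-1/2}y$ and $M_h=\Gamma^{-1/2}(h_1D+h_2\Id)\Gamma^{-1/2}$. Under $\mathbb P_g$ we have $\xi\sim\N(0,\Id+M_h)$. Moreover,
\[
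\|M_h\|\le|h|\le|g|/\sqrt\iota,\qquad\|M_h\|_F^2=2|g|^2,\qquad g\cdot Z=\tfrac12(\xi^TM_h\xi-\Tr M_h).
\]
Diagonalizing $M_h$ and applying Lyapunov's theorem shows that $Z$ is asymptotically standard normal under $\mathbb P_0$. Next,
\[
\log\frac{p_g}{p_0}-g\cdot Z=\tfrac12\big(\Tr M_h-\log\det(\Id+M_h)\big)-\tfrac12\xi^TM_h^2(\Id+M_h)^{-1}\xi.
\]
Under $\mathbb P_0$, the right side has mean $-\frac12|g|^2(1+O(|h|))$ and variance $O(|h|^2|g|^2)$. Therefore
\begin{equation}\label{lan}
\sup_{|g|\le M}\E_0\Big|\log\frac{p_g}{p_0}-g\cdot Z+\frac{|g|^2}2\Big|\to0.
\end{equation}
Le Cam's first lemma gives mutual contiguity. In particular, $p_g/p_0$ is uniformly integrable under $\mathbb P_0$ for fixed $g$.

We also need a tail bound. Let $m_i>-1$ be the eigenvalues of $M_h$, and let $s=1/(4(1+|h|)^2)$. Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$,
\[
\log\E_ge^{-sg\cdot Z}=\frac12\sum_i\big[sm_i-\log(1+sm_i(1+m_i))\big]\le-s|g|^2+s^2(1+|h|)^2|g|^2=-\frac34s|g|^2.
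\]
If $|g|\ge2M$, then $|Z|\le M$ implies $g\cdot Z\le|g|^2/2$. Markov's inequality gives
\begin{equation}\label{tail}
\mathbb P_g(|Z|\le M)\le\exp\Big(-\frac{|g|^2}{16(1+|h|)^2}\Big).
\end{equation}

The prior density $\varpi$ of $h$ is bounded, continuous and positive at $0$. Put
\[
\ell(g)=\frac{\varpi(h)}{\varpi(0)}\frac{p_g}{p_0},\qquad\ell_\infty(g)=e^{g\cdot Z-|g|^2/2},
\]
with $\ell=0$ outside the parameter space. Then $\pi=\ell/\int\ell$. By \eqref{lan} and uniform integrability, $\E_0[\mathbf 1_{|Z|\le M}|\ell(g)-\ell_\infty(g)|]\to0$ for each $g$.

Now integrate in $g$. The term $\mathbf 1_{|Z|\le M}\ell_\infty$ is at most $e^{M|g|-|g|^2/2}$. On $\{|h|\le1\}$, \eqref{tail} bounds $\E_0[\mathbf 1_{|Z|\le M}\ell(g)]$ by $Ce^{-|g|^2/64}$. On $\{|h|>1\}$ we have $|g|^2/(1+|h|)^2\ge\iota/4$. So the integral of $\E_0[\mathbf 1_{|Z|\le M}\ell(g)]$ over this set is at most
\[
C\sqrt{\det I}\,e^{-\iota/64}\le CN_d\,e^{-\iota/64}\to0.
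\]
Dominated convergence and the tightness of $Z$ give $\int|\ell-\ell_\infty|\,dg\to0$ in probability. This proves the first limit. It also shows that $\int\ell\,dg/\int\ell_\infty\,dg\to1$ in probability, and the second limit then follows from \eqref{lan}.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:inv}}
\begin{proof}
Put $\delta=x'-x$, $\bar x=(t'x+tx')/(t+t')$ and $s=2tt'/(t+t')$. Note that $s\le\sqrt{tt'}\le2$. Completing the square gives
\[
w(y)=\Big(\frac{s}{\sqrt{tt'}}\Big)^{N_d/2}e^{-|\delta|^2/(4(t+t'))}\varphi_s(y-\bar x)\le e^{-|\delta|^2/16}\varphi_s(y-\bar x).
\]
This proves the first claim. With $\xi=y-\bar x$, the difference of the two quadratic forms equals
\[
2\delta^TF\xi+\frac{t-t'}{t+t'}\,\delta^TF\delta.
\]
Let $b=\varepsilon/\|F\|$. If $|\delta|^2\ge b/2$, the total mass of $w$ is at most $e^{-b/32}$. Otherwise the second term is at most $\varepsilon/2$ in absolute value. Under $\varphi_s$, the first term is a centered Gaussian variable with variance at most $4\|F\|^2b$. Its absolute value exceeds $\varepsilon/2$ with probability at most $2e^{-b/32}$.
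\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:joint}}
\begin{proof}
For the pair \eqref{S}, take $X=(x,r)$. The covariance condition holds because $0\le D\le\Sigma$. We have
\[
S_1=x^TBx+2r^TBx-\Tr(B\Sigma).
\]
This gives $\E_gS=Jh$, and (F3) bounds the operator norms. By \eqref{var}, $\Var_0S_1=\Tr(BD)$. Also $\Var_0S_2=N_d/2$, and $S_1,S_2$ are uncorrelated. Under $\mathbb P_0$, the conditional law of $r$ given $y$ has mean $\Gamma^{-1}y$ and nonrandom covariance. Since $B-\Gamma^{-1}B\Gamma^{-1}=\frac12\Gamma^{-1}D\Gamma^{-1}$, the vectors $\E_0[S|y]$ and $\Delta$ differ by a constant. Both are centered, so they are equal.

Now let $S$ be any admissible pair. Fix $g,v\in\R^2$, and put $q=v\cdot U=w\cdot S$ with $w=\cJ^{-1}I^{1/2}v$. Since $\cJ\ge I$,
\begin{equation}\label{small}
\iota|w|^2\le w^T\cJ w=v^TQ_nv\le|v|^2.
\end{equation}
Thus $q$ has bounded variance and $\|q\|_{\rm op}\to0$. By (F1), this also holds under $\mathbb P_g$. Admissibility gives
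\[
\E_gU=\E_gZ=g,\qquad\mathrm{Cov}_0(U)=Q_n,\qquad\E_0[U|y]=Q_nZ.
\]

\emph{Conditional mean.} Let $q_g=\E_g[q|y]$. Modulo constants, $q_g$ is the orthogonal projection of $q$ on the quadratics in $y$, for the norm $\Var_g^{1/2}$. By (F1), $\Var_g$ and $\Var_0$ agree on quadratics up to a factor $1+o(1)$. Therefore
\[
\Var_g(q-q_0)\le(1+o(1))\Var_0(q-q_0)\le(1+o(1))\Var_0(q-q_g)\le(1+o(1))\Var_g(q-q_g).
\]
Pythagoras' theorem gives $\Var_g(q_g-q_0)\to0$. Hence, in $L^2(\mathbb P_g)$,
\[
q_g=v\cdot g+v\cdot Q_n(Z-g)+o(1).
\]
The same inequalities show that $\Var_g(q-q_g)=v^T(Q_n-Q_n^2)v+o(1)$.

\emph{Conditional fluctuation.} Under $\mathbb P_g$, write $X$ in terms of a standard Gaussian vector $(\xi_1,\xi_2)$, where $\xi_1$ is an invertible linear function of $y$. Let $A$ be the matrix of $q$ in these coordinates. Then
\[
q-q_g=\xi_2^TA_{22}\xi_2-\Tr A_{22}+2\xi_1^TA_{12}\xi_2.
\]
Its conditional variance is $\sigma^2(y)=2\|A_{22}\|_F^2+4|A_{21}\xi_1|^2$, and $\Var_g\sigma^2(y)\le32\|A\|^2\|A\|_F^2\to0$. In an eigenbasis of $A_{22}$, the variable $q-q_g$ is a sum of conditionally independent terms $b_k(\eta_k^2-1)+c_k\eta_k$, with $\eta_k$ standard normal and $|b_k|\le\|A\|$. So
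\begin{align*}
\log\E_g[e^{i(q-q_g)}|y]&=-\sum_k\Big(\frac12\log(1-2ib_k)+ib_k+\frac{c_k^2}{2(1-2ib_k)}\Big)\\
&=-\tfrac12\sigma^2(y)\big(1+O(\|A\|)\big).
\end{align*}
Combining the two parts, we obtain
\[
\E_g[e^{iv\cdot(U-Z)}|y]-\exp\Big(iv\cdot(\Id-Q)(g-Z)-\frac12v^T(Q-Q^2)v\Big)\to0
\]
in $\mathbb P_g$-probability. By contiguity, this also holds in $\mathbb P_0$-probability.

The posterior law of $U$ given $g$ is its conditional law given $y$ under $\mathbb P_g$. Multiply the last display by $e^{iv'\cdot(g-Z)}$ and integrate against $\pi$. By Lemma \ref{lem:bvm}, the tightness of $Z$ and bounded convergence, the posterior characteristic function of $(g-Z,U-Z)$ converges in probability to that of $\gamma_Q$ at every point. By Fubini's theorem, along a subsequence it converges almost everywhere, almost surely. L\'evy's continuity theorem completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}
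\begin{proof}
\emph{Step 1: two copies of the hyper-parameter.} For a parameterization $\cP$, let $\bar P=\int P_\theta\,\mu_0^\theta(d\theta)$. Let $f(g,z)$ be the density, with respect to $\mu_0^\theta\otimes\bar P$, of the absolutely continuous part of $\mu_0^\theta(d\theta)P_\theta(dz)$. The $\sigma$-algebra of $\mathcal Z$ is countably generated. So, after setting $f(g,\cdot)=0$ for $g$ in a null set, we have $f(g,z)\bar P(dz)\le P_\theta(dz)$ for every $g$. Put
\[
x(g,z)=\sqrt{\tau^\dagger}HT(\theta,z),\qquad k(g,z)=\frac{f(g,z)\,\varphi_{1+h_2}(y-x(g,z))}{p_g(y)}.
\]
Then $\int k(g,z)\bar P(dz)\le1$. The absolutely continuous part of $\mu^\cP$ with respect to $dg\otimes\bar P$ has density $\pi(g)k(g,z)$. Define the sub-probability measure
\[
m(dg,dg',dz)=\pi(g)\pi(g')\sqrt{k(g,z)k(g',z)}\,dg\,dg'\,\bar P(dz).
\]

Let $\nu=\nu^\theta\otimes\nu^z$ satisfy $\KL(\nu\|\mu^\cP)\le L$. Its marginals are absolutely continuous with respect to those of $\mu^\cP$. Hence $\nu$ has a density $q_1(g)q_2(z)$ with respect to $dg\otimes\bar P$, and $\nu$-almost surely
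\[
\frac{d\nu}{d\mu^\cP}=R(g,z):=\frac{q_1(g)q_2(z)}{\pi(g)k(g,z)}.
\]
Put $R_1=q_1/\pi$ and $\tilde\nu=\nu^\theta\otimes\nu^\theta\otimes\nu^z$. Then
\[
\frac{d\tilde\nu}{dm}=\sqrt{R(g,z)R(g',z)R_1(g)R_1(g')}.
\]
Since $t\log t\ge-1$, both $\E_\nu(\log R)_+$ and $\E_\nu(\log R_1)_+$ are at most $L+1$. By Markov's inequality, for every $a>1$ and every measurable set $\mathcal B$,
\begin{equation}\label{transfer}
\tilde\nu(\mathcal B)\le\frac{4(L+1)}{\log a}+a^2m(\mathcal B).
\end{equation}

Suppose that $\mathcal B$ depends measurably on $y$, and also on $\cP$. Put
\[
b_n(g,g',y)=\max_{\cP\in\fF_n}\int\mathbf 1_{\mathcal B}\sqrt{k(g,z)k(g',z)}\,\bar P(dz)\in[0,1].
\]
We claim that $\max_\cP m(\mathcal B)\to0$ in probability, provided that
\begin{equation}\label{crit}
\int b_n(g,g',y)\sqrt{p_g(y)p_{g'}(y)}\,dy\to0\quad\text{for almost every }(g,g').
\end{equation}
Indeed, $p_0/\sqrt{p_gp_{g'}}$ is bounded in probability by \eqref{lan}. So \eqref{crit} gives $b_n\to0$ in probability for almost every $(g,g')$. Lemma \ref{lem:bvm} and bounded convergence then give $\iint\pi(g)\pi(g')b_n\,dg\,dg'\to0$ in probability.

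\emph{Step 2: the residual statistics do not move.} Take $S$ from \eqref{S}, and write $U(g,z)$ for the value of $U$ at $(x(g,z),y)$. Each component of $U$ is $w_1S_1+w_2S_2$, with $|w|\le\iota^{-1/2}$ by \eqref{small}. It is therefore a function of $y$ plus $r^TFr$, where
\[
F=-w_1B+\tfrac12w_2\Id,\qquad\|F\|\le\iota^{-1/2}.
\]
Choose $\varepsilon_n\to0$ such that $|\fF_n|e^{-\varepsilon_n\sqrt\iota/32}\to0$, and let
\[
\mathcal B=\{|U(g,z)-U(g',z)|_\infty>\varepsilon_n\}.
\]
Fix $g$ and $g'$. For large $n$, both $1+h_2$ and $1+h_2'$ lie in $[1/2,2]$. Bound the maximum in $b_n$ by a sum, and integrate in $y$ first, with $z$ fixed. The points $x(g,z)$ and $x(g',z)$ do not depend on $y$; this is the only place where the data-independence of $T$ is used. Lemma \ref{lem:inv} gives
\begin{align*}
\int b_n\sqrt{p_gp_{g'}}\,dy&\le4e^{-\varepsilon_n\sqrt\iota/32}\sum_{\cP\in\fF_n}\int\sqrt{f(g,z)f(g',z)}\,\bar P(dz)\\
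&\le4|\fF_n|e^{-\varepsilon_n\sqrt\iota/32}\to0.
\end{align*}
So $\max_\cP m(\mathcal B)\to0$ in probability.

\emph{Step 3: passage to the limit.} Let $\eta_n^\mu$ be the posterior law of $(g-Z,U-Z)$. It is the same for all parameterizations. Pass to a subsequence along which $Q_n\to Q$ and, almost surely, $\eta_n^\mu\to\gamma_Q$ and $\max_\cP m(\mathcal B)\to0$. Fix such an outcome.

Suppose that, along a further subsequence, $\cP_n\in\fF_n$ and the product measures $\nu_n$ satisfy $\KL(\nu_n\|\mu^{\cP_n})\to L<\infty$. Let $\eta_n$ be the law of $(g-Z,U(g,z)-Z)$ under $\nu_n$. Then $\KL(\eta_n\|\eta_n^\mu)\le L+o(1)$. By the Donsker--Varadhan inequality, $(\eta_n)$ is tight. Every limit point $\eta$ satisfies $\KL(\eta\|\gamma_Q)\le L$.

By \eqref{transfer}, letting first $n$ and then $a$ tend to infinity, $\tilde\nu_n(\mathcal B)\to0$. Under $\tilde\nu_n$, the pair $(g-Z,U(g',z)-Z)$ has independent components, and it has the same marginals as $\eta_n$. Outside $\mathcal B$, it is within $\varepsilon_n$ of $(g-Z,U(g,z)-Z)$ in each coordinate. Therefore $\eta=\eta^1\otimes\eta^2$ is a product measure.

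\emph{Step 4: the Gaussian limit.} Since $\KL(\eta\|\gamma_Q)<\infty$, the measure $\eta$ has second moments and $\eta^1$ has a density. Suppose that $Qv=0$ for some $v\ne0$. Then $v\cdot W=v\cdot G$ almost surely under $\gamma_Q$, and hence under $\eta$. Independence makes $v\cdot G$ constant, which is impossible. So $Q$ is invertible.

Let $c$ be the mean of $\eta^1$, and put $t(G)=-Q^{-1}(G-c)$. For fixed $G$, apply the Donsker--Varadhan inequality to the function $W\mapsto t(G)\cdot W$. Then average over $G$, using $\E_\eta[t(G)\cdot W]=0$. This yields
\begin{align*}
\int\KL\big(\eta^2\,\|\,\gamma_Q(\cdot|G)\big)\,\eta^1(dG)&\ge-\E_\eta\big[t\cdot(\Id-Q)G+\tfrac12t^T(Q-Q^2)t\big]\\
&=\tfrac12\E_\eta\big[(G-c)^T(Q^{-1}-\Id)(G-c)\big].
\end{align*}
Adding $\KL(\eta^1\|\N(0,\Id))$ and using the chain rule, we get
\begin{equation}\label{final}
L\ge-\tfrac12\log\det Q+\KL(\eta^1\|\N(c,Q))+\tfrac12|c|^2.
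\end{equation}
Since $\det Q=\lim\rho_n$, this proves (a). In the situation of (b), we may also assume that $L\le-\frac12\log\det Q$. Then \eqref{final} forces $\eta^1=\N(0,Q)$ for every limit point, which proves (b).
\end{proof}

Both upper bounds follow from one lemma.

\begin{lemma}\label{lem:upper}
Let $\cP$ be a parameterization, and let $\cJ\ge I$ be diagonal. Suppose that, after discarding a component of $z$ that is independent of all other variables, the following conditions hold.
\begin{itemize}
\item Given $h$, the vector $(z,y)$ is finite-dimensional with a nondegenerate law $\N(0,\Omega_h)$, and $\Omega_h$ is continuously differentiable in $h$.
\item The norms $\|\Omega_h^{-1/2}(\partial_k\Omega_h)\Omega_h^{-1/2}\|$ are bounded uniformly in $n$ and in $|h|\le1/2$.
\item For every sequence $h_n\to0$, the Fisher information of $(z,y)$ at $h_n$ is at most $(1+o(1))\cJ$.
\end{itemize}
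Then $e^{-\cE(\cP)}\ge(\det I/\det\cJ)^{1/2}-\op$.
\end{lemma}

\begin{proof}
The discarded component can be given its exact law at no cost. We may assume that $Q_n=I^{1/2}\cJ^{-1}I^{1/2}\to Q$, and that $Q$ is invertible, since otherwise there is nothing to prove. Fix $c\in\R^2$. Let $\Lambda(g)$ be the KL divergence of the law of $z$ given $(c,y)$ from the law of $z$ given $(g,y)$. All estimates below are uniform for $g$ in a bounded set.

Index $\Omega$ by the coordinate $g$. By Gronwall's inequality, the covariances along the segment from $c$ to $g$ agree up to a factor $e^{\pm\delta}$, with $\delta\to0$. Integrate the derivative of $\Omega$ along this segment. Since the Fisher information in a direction is $\frac12\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|_F^2$, we obtain
\[
\|\Omega_c^{-1/2}(\Omega_g-\Omega_c)\Omega_c^{-1/2}\|_F^2\le2(g-c)^TQ_n^{-1}(g-c)+o(1).
\]
By (F2), the divergence between the two laws of $(z,y)$ is at most a quarter of the right side, up to $o(1)$. Again by (F2), the divergence between the two laws of $y$ is $\frac12|g-c|^2+o(1)$. The chain rule gives
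\begin{equation}\label{mis}
\E_c\Lambda(g)\le\tfrac12(g-c)^T(Q_n^{-1}-\Id)(g-c)+o(1).
\end{equation}

Next we show that $\Lambda(g)$ concentrates. Let $L_gy$ and $V_g$ be the conditional mean and covariance of $z$ given $(g,y)$. Then $\Lambda(g)$ is a nonnegative constant plus $\frac12|Y|^2$, where $Y=V_g^{-1/2}(L_c-L_g)y$. For any vector $v$,
\begin{align*}
\Var_c\big(v\cdot(L_c-L_g)y\big)&=\Var_c\big(v\cdot(z-L_gy)\big)-\Var_c\big(v\cdot(z-L_cy)\big)\\
&\le(e^\delta-e^{-\delta})\,v^TV_gv.
\end{align*}
Here we used that $L_gy$ is the best linear predictor under $\mathbb P_g$. So $\mathrm{Cov}_c(Y)$ has norm $o(1)$, and its trace is bounded by \eqref{mis}. Hence $\Var_c\Lambda(g)\to0$.

It follows that the positive part of $\Lambda(g)-\frac12(g-c)^T(Q_n^{-1}-\Id)(g-c)$ tends to zero in $L^1$ of any ball, in $\mathbb P_c$-probability. By contiguity, the same holds in $\mathbb P_0$-probability.

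Let $\nu^z$ be the law of $z$ given $(c,y)$. Under $\nu^\theta$, let $h=I^{-1/2}c+\cJ^{-1/2}\xi$, where $\xi$ is a standard Gaussian vector conditioned on $[-M,M]^2$. Let $a_M$ be the Gaussian mass of this square. Since $\cJ$ is diagonal, $\nu^\theta$ is a product of measures for $\lambda$ and $\tau$. In the coordinate $g$, it is the law $\N(c,Q_n)$ conditioned on a bounded set that is symmetric about $c$, and its density is bounded. By the chain rule and Lemma \ref{lem:bvm},
\begin{align*}
\KL(\nu^\theta\otimes\nu^z\|\mu^\cP)&=\KL(\nu^\theta\|\pi)+\int\Lambda\,d\nu^\theta\\
&\le-\log a_M-\tfrac12\log\det Q_n+\tfrac12\int\big(|g-Z|^2-|g-c|^2\big)\,d\nu^\theta+\op\\
&=-\log a_M-\tfrac12\log\det Q_n+\tfrac12|c-Z|^2+\op.
\end{align*}
This holds simultaneously for all $c$ in any fixed finite set. Take $M$ large, and let $c$ be the point nearest to $Z$ in a fine net of a large ball. Since $Z$ is tight, the claim follows.
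\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:opt}}
\begin{proof}
We verify the hypotheses of Lemma \ref{lem:upper} with $\cJ=J$, discarding $\omega$. Write
\[
s=h_1,\qquad t=1+h_2,\qquad t_*=\tau^\dagger/\tau_*\to1,\qquad\Sigma_s=\Sigma+sD,
\]
and rescale $\zeta$ so that $x=A\zeta$. In these variables, \eqref{ode} reads $\partial_sA=2t_*B_sA$, where
\[
2(\Sigma_sB_s\Sigma_s+t_*\Sigma_sB_s+t_*B_s\Sigma_s)=D.
\]
The covariance $\Xi=A^{-1}\Sigma_sA^{-T}$ of $\zeta$ therefore satisfies
\[
\partial_s\Xi=A^{-1}(D-2t_*B_s\Sigma_s-2t_*\Sigma_sB_s)A^{-T}=2A^{-1}\Sigma_sB_s\Sigma_sA^{-T}.
\]
Up to a term that depends only on $h$, the log-density of $(\zeta,y)$ is
\[
-\tfrac12\zeta^T\Xi^{-1}\zeta-|y-A\zeta|^2/(2t).
\]
Up to constants, its derivatives in $s$ and $t$ are
\[
x^TB_sx+2(t_*/t)\,r^TB_sx\qquad\text{and}\qquad|r|^2/(2t^2).
\]
For $|h|\le1/2$ we have $D\le2\Sigma_s$. So (F3) bounds the operator norms of these two quadratics, which are the norms $\frac12\|\Omega_h^{-1/2}(\partial_k\Omega_h)\Omega_h^{-1/2}\|$.

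The two quadratics are uncorrelated, with variances
\[
2\Tr(B_s\Sigma_sB_s\Sigma_s)+4(t_*^2/t)\Tr(B_s\Sigma_sB_s)\qquad\text{and}\qquad N_d/(2t^2).
\]
As $h\to0$, the first variance is $(1+o(1))\Tr(B_sD)$ by \eqref{var}. Since $\Sigma_s\ge(1-|s|)\Sigma$ and $t_*\to1$, the maximum in \eqref{var} gives $\Tr(B_sD)\le(1+o(1))\Tr(BD)$. Lemma \ref{lem:upper} and Theorem \ref{thm:lower} now give the first claim.

Since $N_d\ge2\iota\to\infty$, we have $M_n\to\infty$, so the grid contains a sequence tending to $\tau^\dagger$. Also $\log M_n=o(\sqrt\iota)$, so Theorem \ref{thm:lower} applies to $\fF_n$. This proves the second claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:std}}
\begin{proof}
(a) Reduce $u$ to the vector formed by $u_1,\dots,u_K$ and $H(\Id-\Pi_K)u$, the latter taken in its range. By Gaussian conditioning, the remainder of $u$ is independent of all other variables. Let $X$ consist of this vector and $r$. The score of the complete data at $h=0$ is
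\[
S^{\rm c}=\tfrac12\Big(\lambda^\dagger\sum_{j\le K}u_j^2/\alpha_j-K,\ |r|^2-N_d\Big).
\]
It is admissible with matrix $\cJ=\diag(K/2,N_d/2)$. The identity $\E_0[S^{\rm c}|y]=\Delta$ is Fisher's identity, and the other conditions are immediate.

The corresponding $U$ is a function of $(z,y)$. It is thus exactly independent of $g$ under every product measure. Steps 3 and 4 of the proof of Theorem \ref{thm:lower} apply with $\mathcal B=\emptyset$, and give $e^{-\cE_2(\cP_{\rm c})}\le(\det I/\det\cJ)^{1/2}+\op$.

At a general $h$, the two scores are multiples of those above, up to constants, and the information is
\[
\diag\Big(\frac{K}{2(1+h_1)^2},\frac{N_d}{2(1+h_2)^2}\Big).
\]
So Lemma \ref{lem:upper} gives the reverse inequality for $\cE(\cP_{\rm c})$.

(b) Apply Step 1 of the proof of Theorem \ref{thm:lower}, with $\mathcal B$ equal to the whole space. Here $f=1$ and
\[
x(g,z)-x(g',z)=\big(\sqrt{1+h_1}-\sqrt{1+h_1'}\big)\xi,\qquad\xi\sim\N(0,D).
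\]
By the first claim of Lemma \ref{lem:inv}, for large $n$ the integral in \eqref{crit} is at most
\[
\E e^{-(h_1-h_1')^2|\xi|^2/128}\le\big(1+(h_1-h_1')^2\Tr(D)/64\big)^{-1/2}.
\]
We have $h_1=\sqrt{(I^{-1})_{11}}\;v_n\cdot g$ for a unit vector $v_n$, and $(I^{-1})_{11}\ge1/I_{11}$. Along a subsequence $v_n$ converges, and then the bound tends to zero for almost every $(g,g')$. Thus the total mass of $m$ tends to zero in probability. For any fixed $L$, inequality \eqref{transfer} with $a$ large then rules out product measures of divergence at most $L$, with probability tending to one.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor}}
\begin{proof}
Here $a_j=(N/j)^\beta$, and
\[
2I_{11}=\sum_{j\le\min(K,n)}\big(1+(j/N)^\beta\big)^{-2},\qquad2J_{11}=\sum_{j\le\min(K,n)}\big(1+2(j/N)^\beta\big)^{-1}.
\]
Both sums are of order $\min(K,N)$. Moreover, $0\le I_{12}\le2J_{11}$ and $I_{22}=n/2-O(N)$. Since $N=o(n)$, we get $\det I\sim nI_{11}/2$ and $\iota\sim I_{11}$. So Assumptions \ref{ass} hold.

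Comparing the sums with integrals gives $\rho_n\to\rho(\beta,\kappa)$ and $4\det I/(Kn)\to\rho_{\rm c}(\beta,\kappa)$. Also $\Tr(D)\ge a_1=n$. The statements about the errors now follow from Theorems \ref{thm:lower}, \ref{thm:opt} and \ref{thm:std}.

The ratio $(1+2s^\beta)/(1+s^\beta)^2$ of the two integrands decreases strictly from $1$, and hence so does $\rho(\beta,\cdot)$. Let $c_\beta=\int_0^\infty(1+s^\beta)^{-1}ds$. Integration by parts and a rescaling give
\[
\int_0^\infty(1+s^\beta)^{-2}ds=(1-1/\beta)c_\beta,\qquad\int_0^\infty(1+2s^\beta)^{-1}ds=2^{-1/\beta}c_\beta.
\]
This gives the value of $\rho(\beta,\infty)$.

For (c), write $h_1=\sqrt{(I^{-1})_{11}}\;v_n\cdot g$ with $|v_n|=1$. Then
\[
v_n^TQ_nv_n=\frac1{J_{11}(I^{-1})_{11}}\to\rho(\beta,\kappa).
\]
By Theorem \ref{thm:lower}(b), the law of $v_n\cdot(g-Z)$ under the approximation tends to $\N(0,\rho(\beta,\kappa))$ in probability. The parameter $\lambda$ is a monotone function of $v_n\cdot g$, and $\lambda^\dagger$ corresponds to $v_n\cdot g=0$. Since $v_n\cdot Z$ is asymptotically standard normal, the coverage formula follows.
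\end{proof}

\begin{thebibliography}{99}
\bibitem{Agapiou} S. Agapiou, J. M. Bardsley, O. Papaspiliopoulos and A. M. Stuart, Analysis of the Gibbs sampler for hierarchical inverse problems, \emph{SIAM/ASA J. Uncertain. Quantif.} 2 (2014), 511--544.
\bibitem{Chizat} L. Chizat, G. Peyr\'e, B. Schmitzer and F.-X. Vialard, An interpolating distance between optimal transport and Fisher--Rao metrics, \emph{Found. Comput. Math.} 18 (2018), 1--44.
\bibitem{Dupuis} P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.
\bibitem{Han} W. Han and Y. Yang, Statistical inference in mean-field variational Bayes, arXiv:1911.01525.
\bibitem{Jaffe} A. Q. Jaffe, C. Yang, N. Garc\'ia Trillos and B. Sen, Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry, arXiv:2610.35858.
\bibitem{Jia} J. Jia, Q. Zhao, Z. Xu, D. Meng and Y. Leung, Variational Bayes' method for functions with applications to some inverse problems, arXiv:1907.03889.
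\bibitem{JinZou} B. Jin and J. Zou, Hierarchical Bayesian inference for ill-posed problems via variational method, \emph{J. Comput. Phys.} 229 (2010), 7317--7343.
\bibitem{Liero} M. Liero, A. Mielke and G. Savar\'e, Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures, \emph{Invent. Math.} 211 (2018), 969--1117.
\bibitem{Meng} X.-L. Meng and D. van Dyk, Fast EM-type implementations for mixed effects models, \emph{J. R. Stat. Soc. Ser. B} 60 (1998), 559--578.
\bibitem{Murray} I. Murray and R. P. Adams, Slice sampling covariance hyperparameters of latent Gaussian models, \emph{Adv. Neural Inf. Process. Syst.} 23 (2010).
\bibitem{PRS} O. Papaspiliopoulos, G. O. Roberts and M. Sk\"old, A general framework for the parametrization of hierarchical models, \emph{Statist. Sci.} 22 (2007), 59--73.
\bibitem{Stuart} A. M. Stuart, Inverse problems: a Bayesian perspective, \emph{Acta Numer.} 19 (2010), 451--559.
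\bibitem{Sui} J. Sui and J. Jia, Non-centered parametric variational Bayes' approach for hierarchical inverse problems of partial differential equations, arXiv:2211.10703.
\bibitem{TanNott} L. S. L. Tan and D. J. Nott, Variational inference for generalized linear mixed models using partially noncentered parametrizations, \emph{Statist. Sci.} 28 (2013), 168--188.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\bibitem{Wang} L. Wang, R. Liu, A. Shukla and L. S. L. Tan, Fitting time-varying parameter models via partially noncentered parametrizations, arXiv:2610.33392.
\bibitem{Zhang} Y. Zhang and Y. Yang, Bayesian model selection via mean-field variational approximation, arXiv:2312.10607.
\end{thebibliography}

\end{document}
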